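# Online load balancing with unknown reassignment cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online makespan minimization on $m$ unrelated machines. Jobs arrive, never depart, and may be reassigned at job-individual costs that the algorithm does not know. A reassignment factor of $\beta$ then means that no job is assigned more than $\beta$ times. We show that the best deterministic competitive ratio is, up to an absolute constant factor, the least integer $a\ge1$ with $\binom{a+\beta}{\beta}>\log_2 m$. Thus one move per job gives ratio $\Theta(\sqrt{\log m})$, and $\Theta(\log\log m)$ moves per job give ratio $\Theta(\log\log m)$. The algorithm runs in polynomial time, and the lower bound holds for unit-size jobs with two eligible machines. For constant $\beta$, and for $\beta\ge\log\log m$, randomization gains at most a constant factor.

*Keywords:* Online load balancing, Recourse, Cost-oblivious algorithms, Competitive analysis

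## 1. Introduction

Many lower bounds for online problems disappear once the algorithm may revise some of its decisions. The amount of revision is usually bounded on average, with each object weighted by what it costs to move. An algorithm can meet such a bound by moving cheap objects often and leaving expensive ones alone, but only if it can tell them apart. In scheduling this is a real assumption, since the damage done by interrupting a job may be known only to its owner.

We consider *load balancing on unrelated machines*. There are $m\ge2$ machines, and $n$ jobs arrive one per round. Job $j$ reveals processing times $p_{i,j}\in(0,\infty]$, not all infinite, and must be assigned to a machine at once. Jobs do not depart. An algorithm is *$\alpha$-competitive* if, after every round, its maximum load (the *makespan*) is at most $\alpha$ times the optimal makespan $C^\star_{\max}$ of the jobs seen so far. The case $p_{i,j}\in\{p_j,\infty\}$ is called *restricted assignment*. Without reassignments, the best ratio is $\Theta(\log m)$ in both settings [3,5]. All logarithms are binary.

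Berndt, Eberle, and Megow [8] study the model in which every assignment of job $j$, including the first, costs $c_j\ge0$. An algorithm has *reassignment factor* $\beta$ if it has paid at most $\beta\sum_{j\le t}c_j$ after each round $t$. For restricted assignment, they give a randomized $\mathcal O(\log\log mn)$-competitive algorithm with a constant factor in expectation. They point out that the guarantee is the same for unit costs, for costs proportional to size, and for arbitrary costs. Their algorithm does read the costs, however. We ask whether it has to.

Call an algorithm *cost-oblivious* if its decisions do not depend on the $c_j$. Such an algorithm has reassignment factor $\beta$ for all cost vectors if and only if it assigns every single job at most $\beta$ times. Sufficiency is clear. For necessity, give one job cost 1 and all others cost 0. We say that such an algorithm has *budget* $\beta$, and we take $\beta$ to be a positive integer. A randomized algorithm has *expected budget* $\beta$ if, on each fixed instance, each job is assigned at most $\beta$ times in expectation. Define

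$$\rho(m,\beta):=\min\Big\{a\in\mathbb Z_{\ge1}:\ \binom{a+\beta}{\beta}>\log m\Big\}.$$

We prove that the best competitive ratio of a deterministic algorithm with budget $\beta$ is $\Theta(\rho(m,\beta))$, with constants independent of $m$ and $\beta$. For $m\ge4$ and $\lambda:=\log\log m$, we have

$$\rho(m,\beta)=\begin{cases}\Theta\big(\beta\,(\log m)^{1/\beta}\big)&\text{if }\beta\le\lambda,\\[4pt]\Theta\Big(1+\dfrac{\lambda}{\log(1+\beta/\lambda)}\Big)&\text{if }\beta\ge\lambda.\end{cases}\tag{1}$$

Knowing the costs is therefore essential for the result of [8]. With a constant factor $\beta$, every cost-oblivious algorithm has ratio $\Omega((\log m)^{1/\beta})$, and we show this also for randomized algorithms. On the other hand, small budgets are useful even on unrelated machines. One move per job lowers the ratio from $\Theta(\log m)$ to $\Theta(\sqrt{\log m})$. Ratio $\mathcal O(\log\log m)$ is attained with budget $\mathcal O(\log\log m)$. For every fixed $\varepsilon>0$, budget $\lceil(\log m)^\varepsilon\rceil$ suffices for a constant ratio, and every constant ratio needs budget $(\log m)^{\Omega(1)}$.

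### 1.1. Related work

The closest earlier bound for individual jobs is due to Awerbuch et al. [4]. They keep ratio $\mathcal O(\log m)$ on unrelated machines with $\mathcal O(\log m)$ reassignments of each job, in a setting where jobs may also depart. For unit-size jobs with restricted assignment and optimum $\Omega(\log m)$, they reach a constant ratio with logarithmic recourse. We are not aware of earlier work that determines the ratio as a function of the budget.

Most other results are amortized. General costs were studied for identical and related machines by Westbrook [14] and by Andrews, Goemans, and Zhang [1]. For restricted assignment with constant amortized recourse, Gupta, Kumar, and Stein [10] obtain a constant ratio for unit-size jobs and ratio $\mathcal O(\log\log mn)$ in general. For unrelated machines, Krishnaswamy, Li, and Suriyanarayana [11] give a deterministic $(2+\varepsilon)$-competitive algorithm with amortized recourse $\mathcal O_\varepsilon(\log n)$. They also give a randomized $\mathcal O(\log\log n/\log\log\log n)$-competitive algorithm with constant amortized recourse. These guarantees do not limit the moves of a particular job. Our constant ratios are much larger than $2+\varepsilon$, but the number of moves is sublogarithmic in $m$, independent of $n$, and bounded for each job.

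We take the term cost-oblivious from Bender et al. [6]. They minimize total completion time on identical machines when the cost is an unknown subadditive function of the job size. Budgets on individual edges or vertices have been studied for maximizing the size of an online matching by Angelopoulos, Dürr, and Jin [2] and by Llancamán and Soto [12]. A binomial trade-off of the same shape as ours is known from the static-to-dynamic transformations of Bentley and Saxe [7]. That analogy guided both our choice of parameters and our lower bound.

### 1.2. The approach by Berndt, Eberle, and Megow [8]

Building on [10], the algorithm of [8] inserts a unit-size job along a shortest augmenting path, where the arcs at job $j$ have length $c_j$. Big jobs are divided into size classes, each of which is treated as a unit-size instance. Small jobs are split into unit pieces, and the resulting fractional schedule is rounded randomly.

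Expensive jobs are thus protected by the lengths of their arcs, which a cost-oblivious algorithm cannot set. The size classes also require that a job has the same size on all its eligible machines.

### 1.3. Our framework and our contribution

We maintain a *virtual* schedule in which moves are free. It is driven by rising machine prices, as in auction algorithms [9], and is analyzed with an exponential potential, as in [3,4]. In the real schedule, a job keeps a *seat* on one machine until the price of that machine has risen by a prescribed amount. It then takes its next seat. Prices range over only $\mathcal O(\log m)$ values, so a job needs few seats if they last long enough.

The difficulty is that long-lasting seats accumulate. Suppose that a job has lived through $s$ price increases in the virtual schedule, and spread it evenly over the $s$ positions at which this happened. Each machine then receives load $\mathcal O(1/s)$ per price value. Seats chosen in this way can last for $\Delta$ price increases at load $\mathcal O(1+\Delta/s)$.

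We make this choice integral with a matching into slots, in the spirit of Shmoys and Tardos [13] and of the rounding in [11]. A job reserves a slot before it needs the seat, and the reservation can be changed for free until then. Some requests fail, and a failed request is served in a way that may drive prices up. We show that there are no more failures than reservations actually used. Each use is preceded by a large price increase on the job's previous machine, and this increase pays for one failure.

Section 2 gives the algorithm and Section 3 the lower bounds.

## 2. Cost-oblivious load balancing

We first treat a fixed guess of the optimum, scaled to 1. Until Section 2.4, every finite processing time lies in $\{1,\frac12,\frac14,\dots\}$.

A *plan* of *length* $B\ge1$ consists of integer *thresholds* $0<g_2<\dots<g_{B+1}$ and *scales* $s_2,\dots,s_B\in\{1,K,K^2,\dots\}$, for some integer $K\ge2$, such that

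$$g_{B+1}\ge2\log m,\qquad\text{and}\qquad g_k\ge3s_k,\quad g_{k+1}-g_k\ge s_k\quad\text{for }2\le k\le B.\tag{2}$$

For a scale $s$ of the plan, let $\Delta_s:=\max\{g_{k+1}-g_k:s_k=s\}$, so that $\Delta_s\ge s$. The *width* of the plan is

$$W:=g_2+\sum_s\frac{\Delta_s}{s},$$

where each distinct scale is counted once. Note that $\sum_s1/s\le2$.

**Theorem 1.** *Let all finite processing times lie in $\{1,\frac12,\frac14,\dots\}$. For every plan of length $B$ and width $W$, there is a deterministic online procedure that assigns each job at most $B$ times. In every round, it either produces a schedule of makespan at most $200W+1200$ or aborts without changing the schedule. It aborts only if $C^\star_{\max}>1$.*

### 2.1. A virtual schedule with prices

Each machine $i$ has an integer *price* $\pi_i$, initially 0. Its *quote* for job $j$ is
$$q_{i,j}:=\pi_i+\log p_{i,j}\in\mathbb Z\cup\{\infty\}.$$
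Let $\Phi:=\sum_i2^{\pi_i}$. Each job $j$ has a *host* $h(j)$, which need not be the machine that really processes it.

At any time, job $j$ may place a *hold* with an integer *level* $\ell$ on its current host $i$. The hold stays on $i$ when the host changes, and it is *active* as long as $\pi_i<\ell$. Its *value* is $p_{i,j}2^\ell$. Let $D$ be the total value of all holds placed so far. Section 2.3 specifies when holds are placed.

Job $j$ *occupies* $i$ if $h(j)=i$ or if $j$ has an active hold on $i$. The *virtual load* $V_i$ is the sum of $p_{i,j}$ over the jobs occupying $i$, each counted once. In particular, placing a hold changes no virtual load. Machine $i$ is *overloaded* if $V_i>5$.

A new job $j$ is hosted on a machine of minimum quote, and we denote this quote by $b_j$. We then *stabilize* by repeating the following step while some machine is overloaded.

- **Shift.** If some job with an overloaded host has a strictly smaller quote on a machine that is not overloaded, make that machine its host.
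- **Raise.** Otherwise, increase the prices of all overloaded machines by one. If now $\Phi>4m$, abort.

Before an abort, all prices are at most $\log m+2$.

**Lemma 1.** *The following properties hold at all times.*

1. *$V_i\le6$ for all $i$.*
2. *$q_{h(j),j}\le q_{i,j}+1$ for all $i$ and $j$.*
3. *If $C^\star_{\max}\le1$, then $\Phi\le2m+D/2$.*

**Proof.** *Ad 1.* The virtual load of $i$ grows only when $i$ becomes the host of a job, and $i$ is not overloaded just before that.

*Ad 2.* The inequality holds when $j$ arrives, and a shift of $j$ decreases its left side. Consider a raise that includes $h(j)$. If $i$ is overloaded, both sides grow by one. If not, then $q_{h(j),j}\le q_{i,j}$ before the raise, because no shift was possible.

*Ad 3.* Let $\pi_i\ge1$. Let $V_i'\ge V_i$ be the total size of the jobs that are hosted on $i$ or have a hold on $i$ of level at least $\pi_i$. Directly after the latest raise of $i$, the quantity $V_i'$ equals the virtual load just before that raise, and so it exceeds 5. Afterwards, it decreases only by a shift away from $i$. Such a shift starts with $V_i'>5$ and removes at most 1. Hence $V_i'>4$.

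Multiplying by $2^{\pi_i}$ and summing over these machines gives
$$4(\Phi-m)\le\sum_j2^{q_{h(j),j}}+D.$$
Let $i(j)$ be the machine of $j$ in an optimal schedule. By Property 2, the sum on the right is at most $2\sum_jp_{i(j),j}2^{\pi_{i(j)}}\le2\Phi$. The claim follows. □

By Property 2, each job is shifted at most once between two raises. There are $\mathcal O(m\log m)$ raises in total, so stabilization takes polynomial time.

The quote $q_{h(j),j}$ starts at $b_j$ and increases only in raises, by one at a time. When it increases from $t\ge b_j$ to $t+1$ for the first time, job $j$ receives a *ticket* with *number* $t$. The ticket lies on the host $i$ and has *size* $p_{i,j}$. Its *level* is $t-\log p_{i,j}$, the price of $i$ before the raise. We use two facts about tickets.

- **(T1)** If $t\ge b_j$ and $j$ has no ticket with number $t$, then $q_{h(j),j}\le t$.
- **(T2)** All tickets on $i$ have level less than $\pi_i$, and those of any one level have total size at most 6.

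The size bound holds because these tickets were issued in a single raise to distinct jobs hosted on $i$.

### 2.2. Reservations

For each scale $s$ and each integer multiple $z$ of $s$, we keep a *pool* $(s,z)$, created when it is first used. A job may *apply* to this pool once, by submitting its $s$ tickets with numbers $z-s,\dots,z-1$. The same ticket may be submitted to pools of different scales.

The pool has one list for each machine and each size, and every submitted ticket is appended to its list. Each list is cut into consecutive groups of $s$ tickets, of which the last may be incomplete. These groups are the *slots*. An applicant is adjacent to the slots containing its tickets, so its neighborhood never changes.

The pool maintains a matching of its *accepted* jobs to slots. An accepted job may be *frozen* at any time, after which it keeps its slot forever. If there is an augmenting path that starts at a new applicant and contains no frozen job, we augment along it and accept the applicant. Otherwise, the applicant is *rejected* for good. All these terms refer to a single pool.

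**Lemma 2.** *In each pool and at all times, the number of rejected jobs is at most the number of frozen jobs.*

**Proof.** Call a set $Z$ of slots *closed* if every slot in $Z$ is matched to a job that is frozen or has all its neighbors in $Z$. A union of closed sets is closed. An augmenting path without frozen jobs can neither leave a closed set nor end in it, so it avoids the set entirely. Hence a closed set remains closed.

When a job is rejected, consider the slots reachable from it by alternating paths without frozen jobs. They are all matched, and they form a closed set containing the job's neighborhood. Thus, at any time, some closed set $Z$ contains the neighborhoods of all rejected jobs.

Suppose that $R$ jobs are rejected and $F$ are frozen. Then at least $R+|Z|-F$ jobs have all their neighbors in $Z$, namely the rejected jobs and the unfrozen partners of $Z$. Each of them has $s$ tickets in $Z$, while $Z$ contains at most $s|Z|$ tickets. Therefore $R\le F$. □

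### 2.3. Seats

Let $\mu:=W+12$. Each job takes *seats* numbered $1,2,\dots$ in this order, and the last one taken is its *current* seat. If the $k$th seat of $j$ lies on machine $i$, it has size $p_{i,j}$ and *deadline*

$$d:=b_j+g_{k+1}+\mu-\log p_{i,j}.\tag{3}$$

The seat is *expired* once $\pi_i\ge d$.

For $2\le k\le B$, let $z_{j,k}$ be the multiple of $s_k$ with

$$b_j+g_k-s_k<z_{j,k}+s_k\le b_j+g_k.\tag{4}$$

By (2), we have $z_{j,k}-s_k\ge b_j$. Also by (2), if $k<k'$ and $s_k=s_{k'}$, then $z_{j,k'}\ge z_{j,k}+s_k$. To place its *$k$th hold*, job $j$ places a hold of level $z_{j,k}+s_k-\log p_{i,j}$ on its current host $i$. This hold has value $2^{z_{j,k}+s_k}$.

A round of the procedure has four steps.

1. The new job receives a host and takes its first seat on that machine.
2. We stabilize. Directly after each raise that does not abort, we consider all pairs $(j,k)$ such that $j$ has just received ticket number $z_{j,k}-1$ and has not taken its $k$th seat. One pair at a time, $j$ applies to pool $(s_k,z_{j,k})$. If it is rejected, it places its $k$th hold.
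3. While some job $j$ has an expired current seat with number $k-1<B$, it takes its $k$th seat as follows.
   - If $j$ was accepted in pool $(s_k,z_{j,k})$, it is frozen there, and the seat lies on the machine of its slot. We call this a *slot seat*.
   - Otherwise, $j$ places its $k$th hold unless it has already done so, and the seat lies on the machine of that hold. We call this a *hold seat*.
4. In the real schedule, every job that is not on the machine of its current seat is assigned to that machine.

Step 3 changes neither prices nor virtual loads, so no machine is overloaded when the next job arrives.

Whenever $j$ places its $k$th hold, we have $q_{h(j),j}\le z_{j,k}$. In Step 2, this holds with equality. In Step 3, the job has not applied, so it lacks ticket $z_{j,k}-1$ and (T1) applies. Consequently, a $k$th hold of level $\ell$ on machine $i$ satisfies

$$\pi_i\le\ell-s_k\quad\text{when it is placed.}\tag{5}$$

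The next lemma bounds both the real load and the total size of recently expired seats.

**Lemma 3.** *At all times, for every machine $i$ and integer $x\ge0$, the seats taken so far on $i$ with deadline at least $\pi_i-x$ have total size at most $100(W+\mu+x)$.*

**Proof.** We begin with first seats. Consider the jobs that took their first seat on $i$ while its price was $\ell$. Machine $i$ had minimum quote for each of them, so none was shifted while the price remained $\ell$. By Lemma 1, their total size is at most 6. Their seats have deadline $\ell+g_2+\mu$. Since $\ell\le\pi_i$, first seats contribute at most
$$6(x+g_2+\mu+1)\le6(x+\mu)+12g_2.$$

Now fix a scale $s$ and consider the seats on $i$ with a number $k\ge2$ such that $s_k=s$. Define the *level* of such a seat of job $j$ as $\ell:=z_{j,k}+s-\log p_{i,j}$. For a hold seat, this is the level of the hold. By (3) and (4), the deadline $d$ of the seat satisfies

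$$0<d-\ell<2\Delta_s+\mu.\tag{6}$$

A *window* is a set of levels $\{y+1,\dots,y+s\}$ with $y\in\mathbb Z$.

*Slot seats.* Fix a window. For each size $p$, exactly one multiple $z$ of $s$ puts $z+s-\log p$ into the window. Let $N_p$ be the length of the list for machine $i$ and size $p$ in this pool $(s,z)$. The tickets in these lists are distinct, and their levels lie between $y+1-2s$ and $y-1$. Hence (T2) gives $\sum_ppN_p\le12s$. Each slot yields at most one seat, so the slot seats in the window have total size at most
$$\sum_{p\in\{1,1/2,\dots\}}p\Big(\frac{N_p}{s}+1\Big)\le14.$$
Moreover, a slot seat of level $\ell$ requires a ticket on $i$ of level at least $\ell-2s$, so $\ell<\pi_i+2s$. The slot seats of level above $\pi_i$ therefore lie in two windows and have total size at most 28.

*Hold seats.* Fix a window with $y<\pi_i$. By (5), the holds of all hold seats in the window were placed at a price of at most $y$. They were thus all active just before the price of $i$ rose from $y$ to $y+1$. They belong to distinct jobs, because two seats of one job on $i$ with scale $s$ have levels at least $s$ apart. Their total size is therefore at most 6.

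A hold seat of level above $\pi_i$ has an active hold. By (6), it is not expired, so it is the current seat of its job. These seats thus also belong to distinct jobs occupying $i$, and they have total size at most 6.

By (6), a seat with deadline at least $\pi_i-x$ has level greater than $\pi_i-x-2\Delta_s-\mu$. The levels from there up to $\pi_i$ are covered by $\lceil(x+2\Delta_s+\mu)/s\rceil$ windows with $y<\pi_i$. So scale $s$ contributes at most
$$20\Big(\frac{x+2\Delta_s+\mu}{s}+1\Big)+34\le\frac{20(x+\mu)}{s}+\frac{94\Delta_s}{s}.$$
Summing over all scales and adding the first seats gives at most $46(x+\mu)+94W$. □

**Lemma 4.** *At all times, $D\le\Phi$.*

**Proof.** We charge each hold to a seat that has been taken. A hold placed in Step 3 is charged to the hold seat taken with it. The holds caused by rejections from a pool $(s,z)$ all have value $2^{z+s}$. By Lemma 2, they can be charged to distinct slot seats of that pool. Hence the $k$th seat of $j$ is charged at most $2^{z_{j,k}+s_k}\le2^{b_j+g_k}$, and first seats are not charged.

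If $j$ has taken its $k$th seat, then its $(k-1)$st seat is expired. Let that seat lie on machine $i$ and have deadline $d\le\pi_i$. By (3), we have $2^{b_j+g_k}=p_{i,j}2^{d-\mu}$. We pass the charge on to this expired seat. Grouping the expired seats by machine and by $x=\pi_i-d$, Lemma 3 yields
$$D\le\sum_i\sum_{x\ge0}100(W+\mu+x)\,2^{\pi_i-x-\mu}=\frac{200(2W+13)}{2^{W+12}}\,\Phi\le\Phi.\qquad\square$$

**Proof of Theorem 1.** If $C^\star_{\max}\le1$, then Lemmas 1 and 4 give $\Phi\le4m$ at all times, so the procedure does not abort. An abort happens only in Step 2, before the real schedule is touched. A job takes at most $B$ seats and is therefore assigned at most $B$ times.

We next show that a $B$th seat does not expire before an abort. Every seat of $j$ lies on a machine $i$ that was at some time the host of $j$. Let $i_0$ be the first host of $j$. At that time, Lemma 1 gave
$$\log p_{i,j}\le q_{i,j}\le q_{i_0,j}+1\le b_j+\log m+3.$$
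By (2) and (3), a $B$th seat thus has deadline at least $\log m+\mu-3>\log m+2$.

After Step 3, therefore, no current seat is expired. Lemma 3 with $x=0$ bounds every real load by $100(W+\mu)=200W+1200$. □

### 2.4. The final algorithm

**Theorem 2.** *For all $m\ge2$ and $\beta\ge1$, there is a deterministic polynomial-time online algorithm for load balancing on unrelated machines with budget $\beta$ and competitive ratio $\mathcal O(\rho(m,\beta))$. The hidden constant is absolute.*

We use the standard estimates

$$\Big(1+\frac vu\Big)^u\le\binom{u+v}{u}=\binom{u+v}{v}\le\Big(e\Big(1+\frac vu\Big)\Big)^u\qquad(u,v\in\mathbb Z_{\ge1}).\tag{7}$$

**Lemma 5.** *There is a plan of length at most $\beta$ and width $\mathcal O(\rho(m,\beta))$.*

**Proof.** Let $a:=\rho(m,\beta)$.

Suppose first that $\beta\le16a$. Set $K:=\lceil e(1+a/\beta)\rceil$, so that $K^\beta>\log m$ by (7). Take $B=\beta$, $g_k=3K^{k-1}$, and $s_k=K^{k-1}$. Then (2) holds, and the width is at most $3\beta K=\mathcal O(a+\beta)=\mathcal O(a)$.

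Now suppose that $\beta>16a$. Set $r:=2a$ and $K:=\lfloor\beta/r\rfloor\ge8$. Then $K^2\ge e(2K+3)\ge e(1+\beta/a)$, so $K^r>\log m$ by (7). For all integers $0\le u<r$ and $1\le t<K$, take the threshold $3tK^u$ with scale $K^u$. The last threshold is $3K^r$. Again (2) holds, and $\Delta_s=3s$ for each of the $r$ scales. The length is $1+r(K-1)\le\beta$, and the width is $3+3r=\mathcal O(a)$. □

**Proof of Theorem 2.** Since $\rho(m,\lceil\log m\rceil)=1$, we may assume $\beta\le\lceil\log m\rceil$. We round all finite processing times down to powers of two, which loses a factor of at most 2. Below, $C^\star_{\max}$ refers to the rounded instance.

We keep a guess $\Lambda$, initially the smallest processing time of the first job. We run the procedure of Theorem 1 with the plan of Lemma 5 on the times $p_{i,j}/\Lambda$, treating values above 1 as infinite. If the new job has no finite value, or if the procedure aborts, then $C^\star_{\max}>\Lambda$. In that case, all earlier jobs stay where they are forever. We double $\Lambda$ and start a fresh run with the new job, which has not been assigned yet.

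Each job is assigned in only one run, and hence at most $\beta$ times. Every guess is at most $2C^\star_{\max}$, so the guesses sum to at most $4C^\star_{\max}$. A run with guess $\Lambda$ adds $\mathcal O(W)\Lambda$ to each load, which proves the ratio. Apart from stabilization, the procedure performs at most $B$ augmenting-path searches and seat changes per job, so it runs in polynomial time. □

## 3. Lower bounds

In a *forest instance*, every job has size 1 on two machines and is infinite elsewhere, and the jobs, viewed as edges between machines, form a forest. Rooting each tree and assigning every edge to its child end shows that $C^\star_{\max}=1$. Note also that $n<m$.

### 3.1. Deterministic algorithms

Without reassignments, an adversary can repeatedly join two machines of equal load, in the spirit of the halving argument of [5]. We extend this by also recording how much budget the jobs have used.

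**Theorem 3.** *Every deterministic online algorithm with budget $\beta$ has competitive ratio at least $\rho(m,\beta)$, even on forest instances.*

**Proof.** Suppose that the makespan never exceeds the integer $a\ge1$ on forest instances. We show that $N:=\binom{a+\beta}{\beta}>\log m$.

A *type* is a non-increasing sequence $\sigma=(\sigma_1,\dots,\sigma_r)$ with entries in $\{1,\dots,\beta\}$ and $r\ge0$. We order types lexicographically, with a proper prefix counting as smaller.

We define *$\sigma$-trees* with respect to the state after a round. For the empty type, a $\sigma$-tree is a single machine, which is its root. For $r\ge1$, it consists of two disjoint $(\sigma_1,\dots,\sigma_{r-1})$-trees and a job that joins their roots and has been assigned at least $\sigma_r$ times. This job has *index* $r$, and the machine currently processing it is the root.

The root of a $\sigma$-tree has load at least $r$. For every prefix of $\sigma$, it is also the root of a subtree of that type. In particular, only types of length at most $a$ occur. There are exactly $N$ of these, and we number them $0,\dots,N-1$ in increasing order. The *rank* of a component of the forest is the largest number of a type $\sigma$ for which it contains a $\sigma$-tree.

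*Claim.* Let $F$ be a $\sigma$-tree before some round. After the round, either $F$ is a $\sigma$-tree with the same root, or it contains a tree of a larger type.

If all jobs of $F$ are on the same machines as before, the first alternative holds. Otherwise, among the jobs of $F$ that changed machine, choose one of smallest index $u$. It has now been assigned at least $k:=\sigma_u+1$ times, so $k\le\beta$. By the choice of $u$, its ends are still the roots of two disjoint $(\sigma_1,\dots,\sigma_{u-1})$-trees. Let $v<u$ be the number of entries of $\sigma$ that are at least $k$. Passing to subtrees with the same roots, we obtain a tree of type $(\sigma_1,\dots,\sigma_v,k)$. This type is larger than $\sigma$ because $\sigma_{v+1}<k$. The claim follows.

The adversary starts with $m$ isolated machines. While two components have the same rank, it chooses a tree of the corresponding type $\sigma$ in each and releases a job joining the two roots. By the claim, no rank decreases. The merged component has a strictly larger rank, because either one of the two trees now contains a larger type, or they form a $(\sigma_1,\dots,\sigma_r,1)$-tree with the new job.

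By induction, a component of rank $t$ has at most $2^t$ machines. When the adversary stops, all ranks are distinct. Hence $m\le2^N-1$. □

**Corollary 1.** *The best deterministic competitive ratio with budget $\beta$ is $\Theta(\rho(m,\beta))$ for unrelated machines, for restricted assignment, and for forest instances. For $m\ge4$, it is given by (1).*

**Proof.** By Theorems 2 and 3, it remains to derive (1) from (7). Write $\rho=\rho(m,\beta)$.

Let $\beta\le\lambda$. The lower estimate in (7) gives $\rho\le\lceil\beta(\log m)^{1/\beta}\rceil$. Conversely, $2^\beta\le\log m<(e(1+\beta/\rho))^\rho$ implies $\beta/\rho<4$. Therefore $(\log m)^{1/\beta}<e(\rho+\beta)/\beta<5e\rho/\beta$.

Let $\beta\ge\lambda$, and put $y:=\beta/\lambda$ and $a_0:=\lambda/\log(1+y)\le\lambda$. The function $(1+\beta/a)^a$ is strictly increasing in $a$ and is at least $2^\lambda$ at $a_0$. Thus $\rho\le a_0+1$. Conversely, $x:=\lambda/\rho$ satisfies $2^x<e(1+xy)\le e(1+x)(1+y)$. Hence $x=\mathcal O(\log(1+y))$, that is, $\rho=\Omega(a_0)$. Finally, $\rho\ge1$ by definition. □

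### 3.2. Randomized algorithms

A randomized algorithm is $\alpha$-competitive if its expected makespan on each fixed instance is at most $\alpha C^\star_{\max}$.

**Theorem 4.** *If a randomized online algorithm with expected budget $\beta$ is $\alpha$-competitive on forest instances, then*
$$\alpha\ge\max\Big\{\frac{\rho(m,\beta)}{4\beta},\ \frac{\rho(m,2\beta)}{4}\Big\}.$$

**Proof.** Let $x_{i,j}(t)$ be the probability that job $j$ is on machine $i$ after round $t$. It depends only on the first $t$ jobs. For $0<\varepsilon\le\frac14$, consider the following deterministic online algorithm. It puts a new job on a machine with $x_{i,j}(t)\ge\frac12$. It moves a job to its other machine whenever the probability of its current machine falls below $\varepsilon$. The load of machine $i$ is then at most $\sum_jx_{i,j}(t)/\varepsilon\le\alpha/\varepsilon$.

Suppose that this algorithm assigns some job $k\ge2$ times. Between the first two assignments, the probability of the job's current machine drops by more than $\frac12-\varepsilon$. Between any two later consecutive assignments, it drops by more than $1-2\varepsilon$. Each drop is a lower bound on the probability that the randomized algorithm moves the job in that interval. The intervals are disjoint, so
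$$\beta-1>\Big(k-\frac32\Big)(1-2\varepsilon).$$
For $\varepsilon=\frac1{4\beta}$, this gives $k<\frac32+\frac{2\beta(\beta-1)}{2\beta-1}<\beta+1$. For $\varepsilon=\frac14$, it gives $k<2\beta$. The deterministic algorithm thus has budget $\beta$ or $2\beta$, respectively, and Theorem 3 yields both bounds. □

The first bound matches Theorem 2 up to a constant factor when $\beta$ is constant. By (1), the second does so when $\beta\ge\log\log m$.

## 4. Concluding remarks

For unit-size jobs with known costs, a constant ratio and a constant reassignment factor can be had together [8,10]. Without the costs they cannot, and for deterministic algorithms the loss is described by a single binomial coefficient. Up to a constant factor in the ratio, forests of unit-size jobs are as hard as unrelated machines at every budget.

We have not optimized the constant in Theorem 2, which is large. It would be interesting to know which budget is needed for a ratio close to 2. For randomized algorithms with $\omega(1)\le\beta\le o(\log\log m)$, our bounds may differ by a factor of up to $\mathcal O(\beta)$, and we do not know whether randomization helps in this range.

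Our algorithm limits the moves of each job, but not the number of jobs moved in one round. Achieving both is a natural next step. Another is the online flow problem of [8,10] with a budget on the reroutings of each request. There a request uses many arcs at once, so the reservations no longer form a matching.
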